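# A Diophantine Law for the Cost of Fast Acrobot Swing-Up

Claude

*Autonomous unpublished manuscript*

***Abstract*— The minimum effort swing-up of the acrobot is analyzed as the horizon $T$ is shortened. The model is frictionless, the torque is unbounded, and the two gravity coefficients are assumed to differ. The cost depends on the arithmetic of a number $\omega$, the fraction of a turn by which the first link recoils when the second joint makes a full turn. If the final angles are prescribed as real numbers, no torque completes the task within an explicit time $T_*$. Every longer horizon is feasible if and only if $\omega$ is irrational, and for badly approximable $\omega$ the effort has exact order $(T-T_*)^{-6}$. If the angles are prescribed modulo $2\pi$ and $\omega$ is rational, short horizons are infeasible for odd denominators and have effort of order $T^{-3}$ for even ones. For irrational $\omega$ a sharp asymptotic formula is derived, whose order is $T^{-7}$ exactly when $\omega$ is badly approximable. For a published benchmark, the coefficient of $T^{-7}$ is asymptotically periodic in $\log T$ and varies by a factor of at least nine.**

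## I. Introduction

The acrobot, a double pendulum driven only at its second joint, is a standard test problem in nonlinear control [2]. Rodriguez and Sideris [1] use it to illustrate their Constrained Sequential Linear Quadratic algorithm. They minimize $\int u^2dt$ over torques that invert the acrobot in four seconds. When the algorithm fails on some horizon, it can only report that the problem appears infeasible. It is thus natural to ask how short the horizon can be, and how the effort grows as that limit is approached.

Earlier work on fast motions follows two lines. The first seeks time-optimal controls. For the acrobot with bounded torque, these have been studied by numerical search [3] and through necessary conditions checked numerically [4]. Planar problems, such as a swing whose length is the input, admit a more complete analysis [5]. The second line studies controllability in small time and its cost. Bracket conditions such as [6] address feasibility. Seidman [7] showed that for controllable linear systems the worst-case effort grows like an odd power of $1/T$, fixed by a rank condition. Diophantine effects are known for partial differential equations, for instance in pointwise observation of the heat equation [8].

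In this paper, we show that such effects govern the acrobot. Its angular momentum about the pivot changes only through gravity, so a fast swing-up must rely on the recoil caused by whole turns of the second joint. The number of turns required is determined by a rotation of the circle. We obtain the infimal time in closed form for irrational rotations, the order of blow-up near that time for badly approximable ones, and sharp short-horizon asymptotics when angles are taken modulo $2\pi$. To our knowledge these results are new.

Several of the tools are classical. The coordinates are those of the normal forms in [9], [10], and the recoil is a geometric phase [11]. Treating a coordinate as a control that may jump is the approach of [5], [12]. The harmonic mean in Lemma 2.6 arises as in one-dimensional homogenization.

Section II formulates the problem and proves the results. Section III evaluates them for the data of [1].

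## II. Problem Formulation and Main Results

The acrobot has the Lagrangian

$$\tfrac12\dot\theta^TM\dot\theta+b\cos\theta_1+c\cos(\theta_1+\theta_2),\qquad M=\begin{bmatrix}I_2+d+2a\cos\theta_2&I_2+a\cos\theta_2\\ I_2+a\cos\theta_2&I_2\end{bmatrix},\tag{1}$$

and a torque $u$ acts on $\theta_2$. This is the model (41), (45) of [1]. Throughout, we assume

$$a,b,c,d,I_2>0,\qquad a^2<I_2d,\qquad b\ne c.$$

A *swing-up* in time $T$ is a motion with $u\in L^2(0,T)$ from rest at $\theta=(0,0)$ to rest at $\theta=(\pi+2\pi j,\,2\pi k)$, with $j,k$ integers. Its *effort* is $\int_0^Tu^2dt$. Let $J(T)$ be the infimum of the effort with $j=k=0$, which is the terminal condition of [1]. Let $\widetilde J(T)$ be the infimum over all $j,k$. The value $\infty$ means that the task is infeasible. Both functions are nonincreasing, since the target is an equilibrium.

Constants implied by $O$, $\lesssim$ and $\asymp$ depend only on the parameters of (1) and on quantities already fixed. The distance from $x$ to the nearest integer is $\|x\|$. A number $\omega$ is *badly approximable* if $\inf_{k\ge1}k\|k\omega\|>0$. We use the following consequence of the theory of continued fractions [13].

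**(D)** If $\omega$ is badly approximable and $0<\delta\le1$, every point of $\mathbb R/\mathbb Z$ is within $\delta$ of some $k\omega$ with $1\le k\lesssim1/\delta$.

Indeed, a convergent with denominator $N$ gives accuracy $2/N$ with $k\le N$, and consecutive denominators have bounded ratios.

### A. Formulation of the Reduced Problem

Write $q=\theta_2$ and define

$$D=M_{11},\quad w=\frac1D,\quad m=\frac{\det M}{D},\quad R=|b+ce^{\mathrm iq}|>0,$$

$$\Phi(q)=\int_0^q\frac{M_{12}}{D},\qquad s(q)=\int_0^q\sqrt m,\qquad \varphi=\theta_1+\Phi(q).$$

Since $M_{12}=\frac12(D+I_2-d)$, we have $\Phi(q+2\pi)=\Phi(q)+2\pi\omega$, where

$$\omega=\frac12+\frac{I_2-d}{2\sqrt{(I_2+d)^2-4a^2}}\in(0,1).\tag{2}$$

*Lemma 2.1:* With $p=D\dot\varphi$, the equations of motion are

$$\dot\varphi=w(q)p,\qquad \dot p=\gamma(\varphi,q):=-b\sin\theta_1-c\sin(\theta_1+\theta_2),\tag{3}$$

$$u=\sqrt{m}\,\ddot s+O(1+p^2).\tag{4}$$

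There is a phase $\chi(q)$ such that

$$\gamma(\varphi,q+2\pi k)=R(q)\cos\big(\varphi-2\pi k\omega-\chi(q)\big).\tag{5}$$

The terminal conditions are $q=2\pi k$, $\dot q=p=0$ and $\varphi=2\pi(k\omega+\frac12+j)$.

*Proof:* The kinetic energy equals $\frac12D\dot\varphi^2+\frac12\dot s^2$. Lagrange's equation for $\varphi$ is (3). The equation for $q$ is $u=\sqrt m\,\ddot s-\frac12D'\dot\varphi^2+\partial_q(\text{potential})$, which gives (4). Finally, $\gamma=-\operatorname{Im}[e^{\mathrm i(\varphi-\Phi(q))}(b+ce^{\mathrm iq})]$ gives (5). ∎

Since $|p|\le(b+c)t$, the remainder in (4) is bounded on bounded horizons. We may therefore prescribe any path $s\in H^2$ that starts at rest at $0$, and recover $u$ from (4).

We will *hold a posture* by keeping $q$ constant. We change posture by a *transition*, which is a rest-to-rest cubic in $s$. A transition of length $\Sigma$ and duration $h$ has $|\ddot s|\le6\Sigma/h^2$ and

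$$\int\ddot s^2dt=12\Sigma^2/h^3.\tag{6}$$

No rest-to-rest path with the same displacement and duration has a smaller integral.

Next, let $K$ be the convex hull of the points $(w(q),\pm R(q))$, $q\in\mathbb R$. A *plan* of length $T$ is a measurable function $(v,r):[0,T]\to K$, together with the solution of

$$\dot X=vP,\qquad\dot P=r,\qquad X(0)=P(0)=0.\tag{7}$$

Every motion from the hanging rest state defines a plan with $(X,P)=(\varphi,p)$. Note that $w(0)\le v\le w(\pi)$. For $y\le D(\pi)$, put

$$\Lambda(y)=\min_q\frac{1-yw(q)}{R(q)}\ge0,\qquad \Gamma=\int_0^{D(\pi)}\Lambda(y)\,dy,\qquad T_*=\sqrt{8\pi\Gamma}.\tag{8}$$

*Lemma 2.2:* (a) Consider a plan with $P(T)=0$ and $X(T)>0$. Let $P$ be maximal at $\bar t$, and set $H=P(\bar t)/D(\pi)$. Then

$$L:=H-vP-H\Lambda(P/H)\,r\operatorname{sgn}(\bar t-t)\ge0,\qquad \int_0^TL\,dt\le\frac{T^2}{8\Gamma}-X(T).\tag{9}$$

Consequently, $|X(T)|\le T^2/(8\Gamma)$ for every plan with $P(T)=0$.

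(b) For $0<\eta\le1$ there is $\Gamma_\eta\in[\Gamma,\Gamma+O(\eta^2)]$ with the following property. For each $x>0$, the point $(X,P)=(x,0)$ is reached at time $\sqrt{8\Gamma_\eta x}$ by a plan made of $O(1/\eta)$ constant pieces $(w(q),\pm R(q))$ with $q\in[0,\pi]$.

*Proof:* (a) The function $1-yv-\Lambda(y)|r|$ is concave in $(v,r)$ and nonnegative at the generators of $K$. Hence $L\ge0$. The last term of $L$ integrates to $H^2\Gamma$ on each side of $\bar t$. Thus $\int L=HT-2H^2\Gamma-X(T)$, and maximizing over $H$ gives (9). Negative $X(T)$ is handled by reversing the sign of $r$.

(b) Define $\Lambda_\eta$ and $\Gamma_\eta$ as in (8), with $q$ restricted to a uniform grid of $O(1/\eta)$ points in $[0,\pi]$, of spacing at most $\eta$ and containing $\pi$. The quotient in (8) is smooth, even and periodic in $q$, so its minimum is attained at a critical point in $[0,\pi]$. Hence $\Lambda_\eta=\Lambda+O(\eta^2)$ on $[0,D(\pi)]$. Moreover, $\Lambda_\eta$ is concave and piecewise affine, and $\Lambda_\eta(D(\pi))=0$.

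Raise $P=Hy$ from $0$ to $HD(\pi)$, using $(w(q),R(q))$ with $q$ the minimizing grid point. Along the way $1/R=\Lambda_\eta-y\Lambda_\eta'$ and $w/R=-\Lambda_\eta'$. Integration by parts gives the duration $2H\Gamma_\eta$ and the displacement $H^2\Gamma_\eta$. Lower $P$ symmetrically, and choose $H$ so that $2H^2\Gamma_\eta=x$. ∎

The next result removes small terminal errors. It uses the odd function

$$\gamma_0(q):=\gamma(0,q)=b\sin\Phi(q)+c\sin(\Phi(q)-q).$$

*Lemma 2.3:* There is $\rho>0$ such that the following holds for all small $h$. Let $\varphi^*=2\pi(k\omega+\frac12+j)$. Every state with

$$q=2\pi k,\qquad\dot q=0,\qquad|\varphi-\varphi^*|\le\rho h^2,\qquad|p|\le\rho h$$

can be steered to rest at $(\pi+2\pi j,2\pi k)$ in time $h$, with $|u|\lesssim h^{-2}$.

*Proof:* By periodicity we may take $j=k=0$. The function $\gamma_0$ is not identically zero. Indeed, $\gamma_0(2\pi)=(b+c)\sin2\pi\omega$, and if $\omega=\frac12$ then $\gamma_0(\pi)=b-c$. Choose $q_*$ with $r_*=-\gamma_0(q_*)>0$, and let $w_*=w(q_*)$.

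Measure time in units of $h$, and write $\varphi=\pi+h^2X$ and $p=hP$. Then $X'=w(q)P$ and $P'=-\gamma_0(q)+O(h^2)$. Hold $q_*,-q_*,q_*$ in turn, switching at $t_1$ and $t_2$.

First take instantaneous switches, zero initial data and $h=0$. The map $(t_1,t_2)\mapsto(X(1),P(1))$ then vanishes at $(\frac14,\frac34)$. Its partial derivatives there are $2r_*(\frac34w_*,1)$ and $-2r_*(\frac14w_*,1)$, so it is a local diffeomorphism.

Now replace the four jumps of $q$, including those from and to $0$, by transitions of duration $\eta$, and restore the initial data and $h$. The map remains continuous and changes uniformly by $O(\eta+\rho+h^2)$. For small fixed $\eta,\rho$ and small $h$, Brouwer's theorem provides a zero. The bound on $u$ follows from (4). ∎

### B. Properties of the Swing-Up with Prescribed Angles

*Theorem 2.4:* Let $\omega$ and $T_*$ be given by (2) and (8).

(a) $J(T)=\infty$ for $T\le T_*$.

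(b) $J(T)<\infty$ for all $T>T_*$ if and only if $\omega$ is irrational.

(c) If $\omega$ is badly approximable, then as $T\downarrow T_*$,

$$J(T)\asymp(T-T_*)^{-6},$$

and the infimum of the peak torque $\operatorname{ess\,sup}|u|$ is of exact order $(T-T_*)^{-7/2}$.

*Proof:* **Construction.** Let $\omega$ be irrational and $\eta$ small. Choose $k_\eta$ so that the points $2\pi k\omega$, $|k|\le k_\eta$, are $\eta$-dense modulo $2\pi$. Constants $B,B'$ will be chosen below.

Take the plan of Lemma 2.2(b) with $x=\pi-B\eta^2$. Its length lies between $T_*/2$ and $T_*+O(\eta^2)$. Cut it into $O(1/\eta)$ constant pieces of length at most $\eta$. Precede it by a piece $(w(0),R(0))$ of length $\mu\in[0,B'\eta^2]$. This raises $P$ by $\mu R(0)$ on all later pieces, and raises the final $X$ by at least $\mu R(0)w(0)T_*/2$.

To each piece $(w(q),\pm R(q))$ assign a posture $q+2\pi k$ with $|k|\le k_\eta$. Choose $k$ so that the argument of the cosine in (5) is within $\eta$ of $0$ or $\pi$ modulo $2\pi$, according to the sign. Here $\varphi$ is taken to be the value of $X$ at the start of the piece when $\mu=0$. The postures are thus independent of $\mu$. Hold them for the planned durations, and join them by transitions of duration $\eta^3$, starting and ending at $q=0$.

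Compare this motion with the plan, frozen during the transitions. As long as $|\varphi-X|\le\eta$, the phase error in each hold is $O(\eta)$, so that $\gamma=r+O(\eta^2)$. Also, $w(q)=v$ in each hold, and the transitions last $O(\eta^2)$ in total. Therefore

$$|\varphi-X|+|p-P|\le C_0\eta^2,$$

with $C_0$ independent of $B,B'$ provided that $B\eta\le1$ and $B'\eta\le1$. For small $\eta$ this bound is below $\eta$, so it holds throughout.

Take $B=C_0$ and $B'=4C_0/(R(0)w(0)T_*)$. The final $\varphi$ is then at most $\pi$ for $\mu=0$ and at least $\pi$ for $\mu=B'\eta^2$. By continuity it equals $\pi$ for some $\mu$. The final $p$ is $O(\eta^2)$, and Lemma 2.3 with $h\asymp\eta^2$ completes the swing-up.

The total time is at most $T_*+O(\eta^2)$, which proves the "if" part of (b). By (4) and (6), the effort is $O(k_\eta^2\eta^{-10})$ and the peak torque is $O(k_\eta\eta^{-6})$. For badly approximable $\omega$, (D) gives $k_\eta\lesssim1/\eta$. Taking $\eta^2\asymp T-T_*$ yields the upper bounds in (c).

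**Lower bounds.** Lemma 2.2(a) excludes $T<T_*$. Consider a swing-up with $j=k=0$ in time $T=T_*+\varepsilon$, where $\varepsilon\ge0$ is small. By (9), $\int L\lesssim\varepsilon$. Also $H\ge\pi/T$, because $\dot\varphi\le H$. Set

$$\zeta=R(0)-\gamma=b(1+\sin\theta_1)+c(1+\sin(\theta_1+\theta_2)).$$

This function is comparable to the squared distance from $\theta$ to $(-\pi/2,0)$ modulo $2\pi$. In particular, $0\le w(q)-w(0)\lesssim\zeta$. Hence there is $y_0\in(0,D(\pi))$ such that, for $|y|\le y_0$ and all $\theta$,

$$1-yw(q)-\frac{1-yw(0)}{R(0)}\gamma=\frac{1-yw(0)}{R(0)}\zeta-y\,(w(q)-w(0))\ge\frac{\zeta}{2R(0)}.\tag{10}$$

Choosing $\theta_1$ with $\gamma=R(q)$ shows that $\Lambda(y)=(1-yw(0))/R(0)$ for these $y$.

Since $|p|\le R(0)t$, there is a fixed $t_0>0$ such that $|p|\le y_0H$ on $[0,t_0]$. In particular, $t_0<\bar t$. By (10), $L\gtrsim\zeta$ on this interval, and so

$$\int_0^{t_0}\zeta\,dt\lesssim\varepsilon.\tag{11}$$

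Since $\zeta=b+c$ at $t=0$, the value $\varepsilon=0$ is impossible. This proves (a).

Let $\varepsilon>0$. By (11), $p=R(0)t-O(\varepsilon)$ on $[0,t_0]$, so $\dot\varphi\asymp1$ on $[t_0/2,t_0]$. Place $\asymp1/\eta$ disjoint cells of length $\eta=A\sqrt\varepsilon$ in the latter interval. At least half of them satisfy $\int\zeta\,dt\lesssim\varepsilon\eta$. Consider such a cell.

Its first and last thirds contain times $t_1$ and $t_2$ at which $\zeta\lesssim\varepsilon$. At these times, $q=2\pi k_i+O(\sqrt\varepsilon)$ for integers $k_i$, and $\theta_1\equiv-\pi/2+O(\sqrt\varepsilon)$ modulo $2\pi$. With $k'=k_2-k_1$, we obtain

$$\varphi(t_2)-\varphi(t_1)\equiv2\pi k'\omega+O(\sqrt\varepsilon)\pmod{2\pi},\qquad\varphi(t_2)-\varphi(t_1)\asymp\eta.$$

The constants so far do not depend on $A$. Fixing $A$ large therefore gives

$$\|k'\omega\|\asymp\eta\tag{12}$$

for small $\varepsilon$. This is impossible for rational $\omega$, which completes (b).

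If $\omega$ is badly approximable, (12) forces $|k'|\gtrsim1/\eta$. Thus $q$ crosses $\gtrsim1/\eta$ complete arcs on which $\cos q\le0$. On these arcs $\zeta\gtrsim1$, so the time spent on them within the cell is $O(\varepsilon\eta)=O(\eta^3)$. It follows that the maximum $V$ of $|\dot s|$ over the cell satisfies $V\gtrsim\eta^{-4}$.

Let $I$ be the maximal subinterval of the cell, around a point of maximum speed, on which $|\dot s|\ge V/2$. Write $\ell=s(2\pi)$. During $I$, at least $V|I|/(2\ell)-2$ complete arcs are crossed, each in time $\gtrsim1/V$. Hence $|I|\lesssim\eta^3+1/V\lesssim\eta^3$.

So $I$ is not the whole cell, and $|\dot s|=V/2$ at one of its ends. Consequently,

$$\int_I\ddot s^2dt\ge\frac{V^2}{4|I|}\gtrsim\eta^{-11},\qquad\operatorname*{ess\,sup}_I|\ddot s|\ge\frac V{2|I|}\gtrsim\eta^{-7}.$$

Summing the first inequality over the cells and using (4) gives the lower bounds in (c). ∎

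We remark that (c) also describes large torque bounds. For badly approximable $\omega$, the infimal time under the constraint $|u|\le\bar u$ exceeds $T_*$ by an amount of exact order $\bar u^{-2/7}$ as $\bar u\to\infty$.

### C. Properties of the Swing-Up Modulo Full Turns

When $k$ is free, the required displacement of $\varphi$ can be reduced to

$$\delta_k=2\pi\|k\omega-\tfrac12\|.$$

To describe a motion with many turns, we introduce the constants

$$\ell=s(2\pi),\qquad\bar w=\frac1\ell\int_0^{2\pi}w\sqrt m\,dq,\qquad\nu=\frac1\ell\int_0^{2\pi}\frac{dq}{\sqrt m},\qquad\kappa=\frac{12\ell^2}{\nu}.$$

Here $\bar w$ and $\nu$ are the means of $w$ and $1/m$ with respect to $s$.

We say that a plan *coasts* when $(v,r)=(\bar w,0)$. Let $\Delta(\tau)$ be the largest $X(1)$ among plans of length $1$ that have $P(1)=0$ and coast on a set of measure at least $\tau$. Then

$$\Delta(\tau)=\max\big[(1-\tau)^2X(1)+\tau(1-\tau)\,\bar w\max P\big],\tag{13}$$

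where the outer maximum is over all plans of length $1$ with $P(1)=0$. To see this, delete a coasting set of measure $\tau$ and rescale what remains. The deleted time contributes most when it is reinserted as one interval at the peak of $P$. The maximum exists by weak\* compactness.

By (13) and Lemma 2.2, $\Delta$ is continuous, and

$$\Delta(0)=\frac1{8\Gamma},\qquad\Delta(1)=0,\qquad\Delta(\tau)\ge(1-\tau)^2\Delta(0).$$

It is strictly decreasing, since replacing $(\bar w,0)$ by $(w(\pi),0)$ on part of the coasting interval increases $X(1)$. Let $\sigma$ be its inverse, extended by $\sigma(x)=0$ for $x\ge\Delta(0)$. Define

$$F(T)=\frac{\kappa}{T^3}\min_{k\ge1}\frac{k^2}{\sigma(\delta_k/T^2)^3},\tag{14}$$

where terms with $\sigma=0$ are infinite.

*Lemma 2.5:* Let $S_n\to S$ in $C^1[0,1]$ and $\lambda_n\to\infty$. Regard $w$, $1/m$ and $\gamma_0$ as functions of $s$, and evaluate them at $\lambda_nS_n(t)$. On the set $\{S'\ne0\}$, they converge weak\* in $L^\infty$ to $\bar w$, $\nu$ and $0$, respectively.

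*Proof:* Let $f$ be one of $w-\bar w$, $1/m-\nu$ and $\gamma_0$. Each has a bounded primitive in $s$. For the first two, this follows from periodicity. The third is the imaginary part of $e^{\mathrm i\Phi}(b+ce^{-\mathrm iq})$, which is multiplied by $e^{2\pi\mathrm i\omega}\ne1$ on each turn.

Thus the integral of $f(\lambda_nS_n)S_n'$ over any interval is $O(1/\lambda_n)$, and this bounded sequence tends weak\* to zero. On compact subsets of $\{S'\neq0\}$ we may divide by $S_n'$, which converges uniformly to $S'$. Since $f$ is bounded, the claim follows. ∎

*Lemma 2.6:* Let $\omega$ be irrational. Suppose that $T_n\to0$, $k_n\to\infty$ and $\delta_{k_n}/T_n^2\to x<\infty$. Let $E_n$ be the infimum of the effort over swing-ups in time $T_n$ that end at $q=2\pi k_n$. Then

$$T_n^3E_n/k_n^2\to\kappa/\sigma(x)^3\in(0,\infty].$$

*Proof:* Measure time in units of $T_n$, and write

$$\varphi=T_n^2X_n,\qquad p=T_nP_n,\qquad s=k_n\ell S_n.$$

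Then $X_n'=wP_n$ and $P_n'=\gamma=\gamma_0(q)+O(T_n^2)$. By (4), the square root of $T_n^3/k_n^2$ times the effort is $\ell\big(\int_0^1mS_n''^2\big)^{1/2}+o(1)$. By Lemma 2.2(a), for large $n$ the final $\varphi$ must be the point $\varphi_n^*$ of $2\pi(k_n\omega+\frac12+\mathbb Z)$ nearest to zero. Note that $|\varphi_n^*|=\delta_{k_n}$.

**Lower bound.** Take swing-ups along a subsequence on which $\int mS_n''^2$ has a finite limit. Passing to a further subsequence, $S_n\to S$ weakly in $H^2$ and strongly in $C^1$, and $(w,\gamma)$ converges weak\* to a plan. This plan has $P(1)=0$ and $|X(1)|=x$.

By Lemma 2.5, the plan coasts on the open set $\Omega=\{S'\ne0\}$. Hence $|\Omega|\le\sigma(x)$.

For continuous $\psi$ with compact support in $\Omega$, we have $mS_n''^2\ge2\psi S_n''-\psi^2/m$. Passing to the limit by Lemma 2.5 and optimizing over $\psi$ gives

$$\lim\int_0^1mS_n''^2\ge\frac1\nu\int_\Omega S''^2.$$

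Let the components of $\Omega$ have lengths $\tau_i$, and let $S$ change by $d_i$ across them. Then $\sum d_i=1$, and $S'$ vanishes at their ends. By (6) and the Cauchy–Schwarz inequality,

$$\int_\Omega S''^2\ge12\sum_i\frac{d_i^2}{\tau_i^3}\ge\frac{12}{\sum_i\tau_i^3}\ge\frac{12}{|\Omega|^3}.$$

This proves the lower bound. It also shows that no such subsequence exists when $\sigma(x)=0$.

**Upper bound.** Fix $0<\tau<\sigma(x)$. We may assume that $\varphi_n^*/T_n^2\to x^*\in\{x,-x\}$. Take an optimal plan for a coasting time slightly above $\tau$, shorten it slightly by rescaling, and multiply $r$ by a suitable factor in $[-1,1]$. This produces a plan of length $1-h$, for some small $h>0$, that ends at $(x^*,0)$ and coasts on an interval $I$ of length $\tau$.

By (5) and irrationality, the points $(w(q),\gamma_0(q))$, $q\in\mathbb R$, have closed convex hull $K$. By the chattering lemma [14], piecewise constant functions with these values are weak\* dense among $K$-valued functions. Outside $I$, we may therefore replace the plan by finitely many constant pieces $(w(q_i),\gamma_0(q_i))$, changing its endpoint by less than $\rho h^2/3$.

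Before $I$, hold the postures $q_i$. After $I$, hold the postures $2\pi k_n-q_i$ instead. These have the same $w$. They also have $\gamma=\gamma_0(q_i)+O(T_n^2)$, because $2\pi k_n\omega\equiv\varphi_n^*-\pi$ modulo $2\pi$.

Round off the jumps by transitions of small fixed rescaled duration, so that the motion is at rest at $q=0$ at the start of $I$, and at $q=2\pi k_n$ at the end of $I$ and at time $1-h$. For short enough transitions, the endpoint changes by less than another $\rho h^2/3$.

To define the motion on $I$, solve

$$Y_n''=\frac{6\max(1-2t,0)}{\nu\,m(k_n\ell Y_n)},\qquad Y_n(0)=Y_n'(0)=0,$$

with $m$ regarded as a function of $s$. The sequence $Y_n$ is precompact in $C^1[0,1]$, and every limit has positive derivative for $t>0$. By Lemma 2.5, the limit equals $3t^2-2t^3$ on $[0,\frac12]$.

Follow $Y_n$ until it reaches $\frac12$, at a time tending to $\frac12$, and continue by reflection through that point. Since $m$ is even and $\ell$-periodic, both halves have the same cost. Rescale time to fit $I$, and take the result as $S_n$. Lemma 2.5 then gives

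$$\int_ImS_n''^2\to\frac2{\tau^3}\int_0^{1/2}\frac{36(1-2t)^2}{\nu}\,dt=\frac{12}{\nu\tau^3},$$

and shows that $(w,\gamma)$ tends weak\* to $(\bar w,0)$ on $I$.

For large $n$, Lemma 2.3 with duration $hT_n$ now completes the swing-up. The effort outside $I$ is $O(T_n^{-3})$, which is negligible compared with $k_n^2/T_n^3$. Letting $\tau\uparrow\sigma(x)$ finishes the proof. ∎

*Theorem 2.7:* (a) If $\omega$ is rational with odd reduced denominator $N$, then $\widetilde J(T)=\infty$ for $T<T_*/\sqrt N$.

(b) If $\omega$ is rational with even reduced denominator $N$, then $\widetilde J(T)\asymp T^{-3}$ as $T\to0$.

(c) If $\omega$ is irrational, then for each $\eta\in(0,1)$ and all sufficiently small $T$,

$$F((1+\eta)T)\le\widetilde J(T)\le F((1-\eta)T)<\infty.\tag{15}$$

*Proof:* By Lemma 2.2(a), every swing-up satisfies

$$\delta_k\le\Delta(0)T^2=\pi T^2/T_*^2.\tag{16}$$

In case (a), $\delta_k\ge\pi/N$ for all $k$, and the claim follows.

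In case (b), (16) forces $k\ne0$ for $T<T_*$, so (4) and (6) give the lower bound. For the upper bound, note that $\delta_{N/2}=0$. Make one transition to $q=\pi N$ in time $\eta T$, with $\eta$ small and fixed. Then $|p|\lesssim\eta T$ and $|\varphi|\lesssim\eta^2T^2$, and Lemma 2.3 applies with $h=T/2$.

In case (c), $F$ is finite because the multiples of $\omega$ are dense modulo $1$. Suppose that the first inequality in (15) fails along $T_n\to0$. Choose swing-ups with effort below $F((1+\eta)T_n)$. By the symmetry $\theta\mapsto-\theta$, we may take $k_n\ge0$. By (16), $k_n\to\infty$, and $\delta_{k_n}/T_n^2\to x\le\Delta(0)$ along a subsequence. Lemma 2.6 and (14) then give

$$\sigma(x)\ge(1+\eta)\,\sigma\big(x/(1+\eta)^2\big)>0.$$

This is impossible, since $\sigma$ is nonincreasing.

Suppose that the second inequality fails along $T_n\to0$, and let $k_n$ attain the minimum in $F((1-\eta)T_n)$. Again $k_n\to\infty$, and along a subsequence $\delta_{k_n}/T_n^2\to x\le(1-\eta)^2\Delta(0)$. Hence $\sigma(x)>0$. Lemma 2.6 now gives $\sigma(x)\le(1-\eta)\sigma(x)$, a contradiction. ∎

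*Corollary 2.8:* For irrational $\omega$, we have $\widetilde J(T)\asymp T^{-7}$ as $T\to0$ if and only if $\omega$ is badly approximable.

*Proof:* Let $k(\delta)$ be the least $k\ge1$ with $\|k\omega-\frac12\|\le\delta$. By (14),

$$\kappa\,k\Big(\frac{\Delta(0)T^2}{2\pi}\Big)^2\le T^3F(T)\le8\kappa\,k\Big(\frac{\Delta(1/2)T^2}{2\pi}\Big)^2.$$

In view of (15), it suffices to decide when $k(\delta)\asymp1/\delta$.

If $\omega$ is badly approximable, the upper bound is (D). The lower bound follows from $\|2k\omega\|\le2\|k\omega-\frac12\|$.

Otherwise, there are reduced fractions $z/N$ with $N\to\infty$ and $e=N|N\omega-z|\to0$. If $N$ is even, then $k=N/2$ is admissible for $\delta=e/(2N)$, so $\delta k(\delta)\le e/4$. If $N$ is odd, then $\|kz/N-\frac12\|\ge1/(2N)$ for all $k$. For $\delta=1/(4N)$ this forces $ke/N^2\ge1/(4N)$, so $\delta k(\delta)\ge1/(16e)$. Hence $k(\delta)\asymp1/\delta$ fails. ∎

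We remark that if $a,d,I_2$ are rational, then $\omega$ is either rational or a quadratic irrational, and quadratic irrationals are badly approximable [13]. For such data, exactly three short-horizon behaviors are possible: infeasibility, order $T^{-3}$ and order $T^{-7}$.

## III. Numerical Example: A Benchmark Acrobot

The parameters in [1] are $a=1$, $d=4/3$, $I_2=1$, $b=3g/2$ and $c=2g$, with $g=9.81$. Formula (2) gives the badly approximable number

$$\omega=\frac12-\frac1{2\sqrt{13}}.$$

*Prescribed angles.* Here $R=g\sqrt{3/w-3/4}$ is a convex function of $w\in[3/13,3]$. The minimum in (8) is therefore attained at $q=0$ or $q=\pi$, and

$$\Lambda(y)=\frac1g\min\Big\{\frac27\Big(1-\frac{3y}{13}\Big),\,2(1-3y)\Big\},\qquad0\le y\le\frac13.$$

The two lines cross at $y=13/45$, and integration gives $\Gamma=3/(35g)$. Thus

$$T_*=\sqrt{\frac{24\pi}{35g}}\approx0.4686\ \text{sec}.$$

The continuous-time problem of [1] is infeasible for $t_f\le T_*$, whatever the torque bound. Without the bound it is feasible for every $t_f>T_*$, and the effort has order $(t_f-T_*)^{-6}$ near the threshold. The limiting plan gains momentum with the links straight, folds them to rotate quickly, and straightens them again to brake.

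*Angles modulo $2\pi$.* For $\xi=k+n\sqrt{13}$ with integers $k,n$, write $\xi'=k-n\sqrt{13}$ and $\mathcal N(\xi)=\xi\xi'$. The admissible values of $|\varphi(T)|$ are $\pi|\xi'|/\sqrt{13}$ with $k+n$ odd, that is, with $\mathcal N(\xi)$ odd. Define

$$x_\xi=\frac{\pi|\xi'|}{\sqrt{13}\,T^2},\qquad\Psi(x)=\frac1{x^2\sigma(x)^3},\qquad\Pi(T)=\frac{\pi^2\kappa}{52}\min_{\mathcal N(\xi)\text{ odd}}\mathcal N(\xi)^2\,\Psi(x_\xi).$$

A finite term has $|\xi'|\lesssim T^2$, and hence $|\xi|\gtrsim T^{-2}$. For such terms $k=(1+O(T^4))\mathcal N(\xi)/(2\xi')$. Substitution in (14) gives $T^7F(T)=(1+O(T^4))\Pi(T)$.

The function $\Pi$ is positive and continuous. Indeed, for $T$ in a compact set, a bound on a term bounds both $\xi$ and $\xi'$, so only finitely many terms compete.

Let $\lambda=18+5\sqrt{13}$, the fundamental unit of $\mathbb Z[\sqrt{13}]$. Multiplication by $\lambda$ permutes the elements of odd norm, preserves $|\mathcal N|$, and divides $|\xi'|$ by $\lambda$. Hence $\Pi$ is periodic, and so uniformly continuous, as a function of $\log T$. Theorem 2.7(c) now yields

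$$\widetilde J(T)=(1+o(1))\,\frac{\Pi(T)}{T^7}\quad(T\to0),\qquad\Pi(\sqrt\lambda\,T)=\Pi(T),\qquad\sqrt\lambda\approx6.002.$$

Finally, $\Pi$ is not constant. Let $\Psi_*=\inf\Psi$. Using $\xi=1$ and varying $T$ shows that $\inf\Pi=\pi^2\kappa\Psi_*/52$. Moreover,

$$\Psi_*\le8/\Delta(\tfrac12)^2\le128/\Delta(0)^2.$$

Choose $T$ so that $x_1=\Delta(0)$. The terms of the units $\pm\lambda^j$ are then infinite for $j\le0$. For $j\ge1$ they are at least $\lambda^2/\Delta(0)^2>9\Psi_*$. Every other term has $\mathcal N(\xi)^2\ge9$. Therefore

$$\limsup_{T\to0}T^7\widetilde J(T)\ \ge\ 9\,\liminf_{T\to0}T^7\widetilde J(T)\ >\ 0.$$
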